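# Per-Tensor Kinetic Maps beyond the Effective Edge of Stability: Sharp Bounds for Period-Two Orbits on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinetic map shortens an optimizer's step when the momentum is large. Itin (2026) showed that along a single direction such a map produces a period-two orbit on which the shortened step lies exactly at the edge of stability, and recommended using one map per parameter tensor. We determine how much of this *effective-edge law* survives when a quadratic loss couples the tensors. The results concern linearly stable period-two orbits, for any momentum coefficient in $[0,1)$ and a common speed profile that is increasing, strictly concave and sublinear.

(i) At $R>1$ times the critical learning rate, the effective step exceeds the edge by a factor of at most $2R/(R+1)$ for the cubic-Legendre map, $3R/(R+2)$ for the quartic-Legendre map and $R^{2/3}$ for the relativistic map. With enough tensors, each bound is approached by Hessians that have only one stable period-two orbit.

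(ii) With $k\ge2$ tensors, some stable orbit is within a factor $k-1$ of the edge. For the relativistic map this constant is optimal as $R\to\infty$. The law therefore always holds on some stable orbit for two tensors. For three it can fail on every orbit, at every $R>1$.

(iii) For the relativistic map, the worst-case factor on the best stable orbit has order $\min\{k,R^{2/3},\ln(kR)\}$. We find the leading constant in three limiting regimes, one for each term.

## 1 Introduction

The stability limit of the heavy-ball method on a quadratic has been known since Polyak (1964): the product of learning rate and largest curvature must stay below a threshold. Cohen et al. (2021) found that full-batch training of neural networks tends to run at this threshold, the *edge of stability* (EoS). For adaptive methods the same is observed once the Hessian is multiplied by the optimizer's current preconditioner (Cohen et al., 2022). This suggests a general rule: an optimizer that rescales its own step will hold the rescaled sharpness at the edge.

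Itin (2026) proved such a rule for kinetic maps, which multiply the momentum by a decreasing function $g$ of its norm. In one dimension, at $R$ times the critical learning rate, the period-two orbit satisfies $Rg=1$. That paper applies a separate map to each tensor in its full-batch network experiments, and measures an effective ratio close to one in an MLP. Its theory does not cover an oscillation shared by several coupled tensors, each with its own multiplier. We ask how far the law can be extended to that case. Our contributions are:

1. **The range of the effective ratio (Section 3).** For the relativistic and Legendre maps we find the sharp upper bound at every learning rate (Theorem 2). Itin's diagnostic can be forced close to any value between zero and that bound. No map in our class obeys the law exactly, and a uniformly accurate law requires a large oscillation (Corollary 4).
2. **The number of tensors (Section 4.1).** Some stable orbit is always within a factor $\max\{1,k-1\}$ of the edge, and a hierarchical example shows that this is optimal for the relativistic map (Theorem 5). Three tensors already break the law for every map in our class (Proposition 6).
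3. **Tensors and learning rate together (Section 4.2).** For the relativistic map we determine the unavoidable excess up to an absolute constant, and its leading constant in three limits (Theorem 7).

Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Background and per-tensor maps

### 2.1 Related work

**Kinetic maps and period-two orbits.** Kinetic maps come from Hamiltonian descent (Maddison et al., 2018) and relativistic optimization (França et al., 2020). The closest work is Itin (2026), which gives the scalar orbit, its stability criterion and the effective-edge law. It also notes that the rescaled Hessian differs from the linearization of the update. We quantify that difference. Ma et al. (2022) prove convergence of gradient descent to two-cycles on even, subquadratic scalar losses and on separable sums of them. Zaika and Shumaylov (2026) show that the stability of non-Euclidean gradient descent on a quadratic can depend on the initial direction.

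**Variational descriptions.** Energy functions for period-two behaviour are classical in iterated-map neural networks (Marcus and Westervelt, 1989). Litman (2026) and Regis (2026) give variational descriptions of two-cycles for gradient descent and heavy ball. Proposition 1 adapts these ideas and Itin's scalar calculation, and serves only as a tool.

**Quadratic forms on products of spheres.** In the maximal correlation problem, a semidefinite certificate of global optimality is necessary for two blocks but not in general (Hanafi and ten Berge, 2003). Our contrast between two and three tensors is the dynamical counterpart of this fact. For tensors of size one, the bound $k-1$ can be derived from the sign-flip argument of Bang (1951). Our proof handles arbitrary sizes, and our matching example excludes every competing stable orbit. The logarithmic bound is related to the discrepancy estimate of Bollobás and Nikiforov (2004). The examples use the idea of *dither*, in which an imposed oscillation lowers the gain of a nonlinearity (Zames and Shneydor, 1976).

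### 2.2 Per-tensor kinetic maps

Call a speed profile $\phi$ *admissible* if it is odd and $C^1$, and $\phi'$ decreases strictly on $[0,\infty)$ from $\phi'(0)=1$ to $0$. Its step multiplier and elasticity are
$$g(z)=\phi(z)/z,\qquad \varepsilon(z)=\phi'(z)/g(z).$$
Then $g$ decreases strictly from $1$ to $0$, and $0<\varepsilon(z)<1$ for $z>0$. The main examples are:

- The **relativistic map** $\phi(z)=z/\sqrt{1+z^2}$, with $\varepsilon(z)=1/(1+z^2)$.
- The **Legendre maps** $\phi(z)=s$, where $s+s^n=z$ and $n>1$. Their elasticity decreases to $1/n$. The cubic map has $n=2$ and the quartic map has $n=3$.

The parameters are split into $k$ tensors $B$ of arbitrary finite sizes. All tensors use the same map and the same scale, which we set to one. Put $z_B=\|v_B\|$ and $K(v)=\sum_B\int_0^{z_B}\phi$. On the loss $\frac12x^\top Hx$ with $H\succ0$, the update with momentum $b\in[0,1)$ is
$$v'=bv+(1-b)Hx,\qquad x'=x-\eta\nabla K(v').\tag{1}$$
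We measure curvature in units of the edge:
$$M=\frac{\eta H}{a_{\rm EoS}},\qquad a_{\rm EoS}=\frac{2(1+b)}{1-b},\qquad R=\lambda_{\max}(M).$$
Throughout, $\phi$ is admissible and $R>1$.

Two block-diagonal matrices describe the map at $v$. The multiplier matrix $G$ has blocks $g(z_B)I$, so that $\nabla K(v)=Gv$. The derivative $D=\nabla^2K(v)$ has eigenvalue $\phi'(z_B)$ along $v_B$ and $g(z_B)$ orthogonally to it. Define
$$R_G=\lambda_{\max}(GM),\qquad R_D=\lambda_{\max}(DM),\qquad R_{\rm eff}=R\,u^\top Gu,$$
where $u$ is a unit top eigenvector of $H$. Thus $R_G$ is the rescaled sharpness relative to the edge, and $R_{\rm eff}$ is the proxy for it measured by Itin. In one dimension both equal one on the orbit.

## 3 Period-two orbits and the range of the effective ratio

**Proposition 1 (Orbits of per-tensor maps).**

(i) The period-two orbits of (1) correspond to the pairs $\pm v\ne0$ that solve
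$$v=M\nabla K(v).\tag{2}$$
On each of them $R_G\ge\max\{1,R_{\rm eff}\}$.

(ii) The two-step Jacobian has spectral radius at most one if and only if $R_D\le1$, and below one if and only if $R_D<1$. We call the orbit *stable* in the first case and *strictly stable* in the second.

(iii) With $v=M^{1/2}\zeta$, the orbits are the nonzero critical points of
$$E(\zeta)=\tfrac12\|\zeta\|^2-K(M^{1/2}\zeta).$$
This function has a global minimizer, which we call a *ground state*. Every ground state is a stable orbit.

(iv) For almost every $M$ there are finitely many orbits, and the stable ones are strictly stable. If in addition $b=0$ and $\phi$ is analytic on $(0,\infty)$, almost every trajectory converges to a stable orbit.

We say that $M$ *selects* an orbit if it is the only stable orbit and is strictly stable. This property persists under small perturbations of $M$ (Lemma 8). A failure of the law on a selected orbit cannot be repaired by finding another stable period-two orbit.

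Let $z_R>0$ solve $R\phi'(z_R)=1$, and set
$$U(R)=R\,g(z_R)=1/\varepsilon(z_R)>1.$$

**Theorem 2 (Range of the effective ratio).** Fix $R>1$.

(i) Suppose that $g=\Psi(\phi')$ for a concave function $\Psi$. Then $R_{\rm eff}\le R_G\le U(R)$ on every stable orbit, for any number of tensors.

(ii) For every admissible map, every $r\in(0,U(R))$ and every $\tau>0$, there is a positive definite $M$ on finitely many tensors, with simple top eigenvalue $R$, that selects an orbit with $|R_{\rm eff}-r|<\tau$.

*Proof sketch.* Stability bounds a weighted mean of $\phi'$, while $R_G$ is the same weighted mean of $g$. Jensen's inequality gives (i).

For (ii), a mode of lower curvature is spread over many tensors. Its oscillation imposes a prescribed amplitude $z>z_R$ on the tensors that carry the sharpest mode. That mode feels the differential gain $\phi'(z)<1/R$ and stays at rest, whatever the value of $Rg(z)$. Its entries are distributed over many scales, so that few of them can cross the steep part of $\phi$ at once. This excludes other stable orbits. The full proof is in Appendix A.

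**Corollary 3 (Closed forms).** At every $R>1$, the supremum of $R_G$ over Hessians, partitions into tensors and stable orbits is given below. The supremum of $R_{\rm eff}$ is the same, and neither changes if only selected orbits are allowed.

| map | $\Psi(x)$ | supremum $U(R)$ | limit as $R\to\infty$ |
|---|---|---|---|
| cubic-Legendre | $2x/(1+x)$ | $2R/(R+1)$ | $2$ |
| quartic-Legendre | $3x/(1+2x)$ | $3R/(R+2)$ | $3$ |
| Legendre, exponent $n$ | $nx/(1+(n-1)x)$ | $nR/(R+n-1)$ | $n$ |
| relativistic | $x^{1/3}$ | $R^{2/3}$ | $\infty$ |

A different profile can make the law more accurate, but only at the cost of a larger oscillation.

**Corollary 4 (The price of an accurate law).** For an admissible map and $\Theta>1$, the following are equivalent:

- (a) $\varepsilon(z)\ge1/\Theta$ for all $z$.
- (b) $R_G\le\Theta$ on every stable orbit, for every $M$ and every partition.
- (c) For every $M$ with simple top eigenvalue and every partition, some stable orbit has $R_{\rm eff}\le\Theta$.

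If they hold, the amplitude of the scalar orbit satisfies $z^*\ge(Rg(1))^{\Theta/(\Theta-1)}$ whenever $Rg(1)\ge1$.

For example, a uniform guarantee $R_{\rm eff}\le1.1$ forces the amplitude to grow at least like $R^{11}$.

## 4 How many tensors break the law

### 4.1 A fixed number of tensors

The examples of Theorem 2 use many tensors. With few tensors, the ground state obeys a bound that depends on neither the map nor the learning rate.

**Theorem 5 (The factor $k-1$).**

(i) For every admissible map and every $M\succ0$ on $k$ tensors, every ground state satisfies
$$R_G\le\max\{1,k-1\}.$$

(ii) Suppose that $\varepsilon(z)\to p\in[0,1)$ as $z\to\infty$. For $k\ge2$ put
$$\gamma_k(p)=1+(1-p)+\dots+(1-p)^{k-2}.$$
For every $\gamma<\gamma_k(p)$, some $M\succ0$ on $k$ tensors of size two selects an orbit with $R_G>\gamma$. The ratio $R$ of this matrix depends on the map, $k$ and $\gamma$.

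In particular, (i) is optimal for the relativistic map at every $k$, since $\gamma_k(0)=k-1$.

*Proof sketch.* For (i), we rotate the ground state towards the top eigenvector of the rescaled Hessian. Minimality becomes the inequality $\mathbb E|t-X|\le\sqrt{1+t^2}$ for a complex random variable with one value per tensor. This forces $\mathbb E|X|^2\le k-1$.

For (ii), one tensor drives the other $k-1$ at widely separated amplitudes. A perturbation of a given size is amplified strongly by only one of them, whereas $R_G$ adds the contributions of all. A second coordinate in each tensor lets the momentum turn continuously, which destabilizes the competing orbits. The full proof is in Appendix B.

For one or two tensors, the ground state therefore has $R_G=1$. The failure for three tensors does not require a large learning rate.

**Proposition 6 (Three tensors).** For every admissible map and every $R>1$, all orbits of
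$$M=R\left(I-\tfrac13\mathbf 1\mathbf 1^\top\right)$$
on three tensors of size one have $R_G>1$. The same holds for all positive definite matrices sufficiently close to $M$.

For a singular matrix, as here, orbits are defined by (2) and stability by $R_D$.

### 4.2 Tensors and learning rate together

Define the *unavoidable excess* by
$$\Gamma_k(R)=\sup_M\ \min_{\text{stable orbits of }M}R_G .$$
The supremum runs over positive definite $M$ with $1<\lambda_{\max}(M)\le R$, on $k$ tensors of arbitrary sizes.

**Theorem 7 (The relativistic map).** For the relativistic map, $k\ge2$ and $R>1$, let
$$\mathcal B(k,R)=\min\left\{k-1,\ R^{2/3},\ \tfrac12\ln(kR)+4\right\}.$$
There is an absolute constant $c_0>0$ such that
$$c_0\,\mathcal B(k,R)\le\Gamma_k(R)\le\mathcal B(k,R).$$
Each of the three terms is exact in a limit:

- (a) $\Gamma_k(R)\to k-1$ as $R\to\infty$ with $k$ fixed.
- (b) $\Gamma_k(R)\to R^{2/3}$ as $k\to\infty$ with $R$ fixed.
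- (c) $\Gamma_k(R)\sim\frac12\ln(kR)$ as $k,R\to\infty$ with $\ln(kR)=o(\min\{k,R^{2/3}\})$.

Forcing an excess $\gamma$ on every stable orbit thus requires $kR\ge e^{2\gamma-8}$, and the coefficient $2$ in the exponent is optimal.

## 5 Discussion and conclusions

### 5.1 Limitations

These are worst-case results for quadratic losses, and they are compatible with the values near one that Itin measured. They do not cover clipping or VRAdam's non-convex damper. With positive momentum we make no claim of global attraction, since a selected orbit may coexist with attractors that are not of period two. When several stable orbits exist, training need not reach the ground state.

One constant remains open. For a Legendre map with $p=1/n$ and fixed $k\ge3$, our results give only
$$\gamma_k(p)\le\sup_R\Gamma_k(R)\le\min\{k-1,1/p\}.$$
The two sides differ by a factor of at most $e/(e-1)$, because $\gamma_k(p)\ge(1-e^{-p(k-1)})/p$, and they have the same limit as $k\to\infty$. We conjecture that the lower bound is exact.

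### 5.2 Recommendations

(i) Report $R_D$ together with $R_{\rm eff}$. The former decides the stability of an orbit, and $D$ costs only one extra inner product per tensor to apply. (ii) Do not infer from $R_{\rm eff}\ne1$ alone that an oscillation has not settled. (iii) If the rescaled sharpness of stable orbits must be bounded uniformly over problems, bound the elasticity from below.

### 5.3 Conclusions

The effective-edge law, in the form $R_G=1$, extends to the ground state of two coupled tensors and fails in general for three. The elasticity, which decides stability in the scalar model, also sets the largest possible violation of the law. For the relativistic map, the violation that no stable orbit can avoid reaches $k-1$ in the limit of large learning rates, but it grows at most logarithmically in $kR$.

## A Proofs for Section 3

**Setting.** The function $K$ is even and $C^2$, with $0\prec D\preceq G\preceq I$. Also $\|\nabla K(v)\|=o(\|v\|)$ at infinity, so the solutions of (2) are bounded, locally uniformly in $M$. We often use the implication
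$$M\succeq yy^\top\quad\Longrightarrow\quad R_G\ge y^\top Gy,\qquad R_D\ge y^\top Dy.\tag{3}$$
If $\chi$ is a unit top eigenvector of $M^{1/2}GM^{1/2}$ and $y=M^{1/2}\chi$, then
$$R_G=y^\top Gy,\qquad y^\top Dy\le R_D,\qquad\|y\|^2\le R.\tag{4}$$

**Proposition 1(i).** Let $(x_1,v_1)$ and $(x_2,v_2)$ form a two-cycle. The two position updates sum to $\nabla K(v_1)+\nabla K(v_2)=0$. Since $\nabla K$ is odd and injective, $v_2=-v_1$. The two momentum updates then give $x_2=-x_1$.

For a symmetric cycle, (1) reads $x=-\frac\eta2\nabla K(v)$ and $v=-\frac{1-b}{1+b}Hx$. Eliminating $x$ gives (2), and every nonzero solution of (2) yields a cycle. Since $MGv=v$, we have $R_G\ge1$. Finally, $R_{\rm eff}=u^\top M^{1/2}GM^{1/2}u\le R_G$. ∎

**Proposition 1(ii).** The one-step Jacobian is the same at both points of the orbit. The matrix $MD$ is diagonalizable with positive eigenvalues. In the variables $(Hx,v)$, each eigenvalue $\lambda$ contributes a $2\times2$ block with characteristic polynomial
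$$\nu^2-(1+b)(1-2\lambda)\nu+b.$$
Its roots lie in the open unit disc for $0<\lambda<1$. They are $-1$ and $-b$ for $\lambda=1$, and one is below $-1$ for $\lambda>1$. ∎

**Proposition 1(iii).** This argument also applies to singular $M\succeq0$. Critical points satisfy $\zeta=M^{1/2}\nabla K(v)$ and so correspond to solutions of (2). The function $E$ is coercive. At a minimizer, $\nabla^2E=I-M^{1/2}DM^{1/2}\succeq0$, so $R_D\le1$. The minimizer is nonzero because $R_D=R>1$ at the origin. ∎

**Proposition 1(iv).** For $v\neq0$, the derivative of $v-M\nabla K(v)$ with respect to the symmetric matrix $M$ is onto. The pairs $(v,M)$ with $v\ne0$ that solve (2) thus form a $C^1$ manifold of the same dimension as the space of matrices. Apply Sard's theorem to its projection onto $M$. For almost every $M$, the matrix $I-MD$ is invertible at every nonzero solution, and $I-M$ is invertible as well. The solutions are then isolated, hence finite in number, and $R_D\ne1$ at each.

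For $b=0$ and $t\ge1$, the variable $\zeta_t=(-1)^tM^{-1/2}v_t$ evolves by $T(\zeta)=\zeta-2\nabla E(\zeta)$. If $\Delta=T(\zeta)-\zeta\neq0$, strict convexity of $K$ gives
$$E(T\zeta)-E(\zeta)<\langle\nabla E(\zeta),\Delta\rangle+\tfrac12\|\Delta\|^2=0.$$
So every trajectory is bounded, its limit points are critical, and its steps tend to zero. It therefore converges to a single critical point.

We exclude the unstable critical points as in Lee et al. (2019). We use the centre-stable manifold theorem (Hirsch et al., 1977, Section 5) in the following form. If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus above one, then the points whose forward orbits remain in a small neighbourhood lie on a Lipschitz graph of positive codimension. This applies whenever $R_D>1$.

It remains to check that preimages of null sets under $T$ are null. The determinant $\det(2MD-I)$ is analytic on each component of $\{v:\ v_B\ne0\text{ for all }B\}$. It tends to $\pm1$ along every ray in such a component, so it is nonzero almost everywhere. Hence $T$ is a local diffeomorphism outside a null set, which proves the claim. ∎

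**Lemma 8 (Robustness).** If $M\succeq0$ has $R>1$ and selects $\pm v$, then every sufficiently close $M'\succeq0$ selects an orbit, and this orbit tends to $\pm v$ as $M'\to M$.

*Proof.* As $M'\to M$, every limit of stable orbits solves (2) and has $R_D\le1$. It is therefore nonzero, and equals $\pm v$. Since $I-MD(v)$ is invertible, the implicit function theorem gives exactly one solution near $v$. It is strictly stable by continuity. ∎

Appending zero rows and columns to $M$, within existing tensors or as new tensors, changes neither its orbits nor their ratios. Replacing $M$ by $(1-\alpha)M+\alpha RI$ with small $\alpha>0$ makes it positive definite and keeps its eigenvectors and top eigenvalue. By Lemma 8, it therefore suffices to construct semidefinite examples.

Let $\sigma(z,h)$ be the mean of $\phi'$ between $z-h$ and $z+h$, with $\sigma(z,0)=\phi'(z)$. Since $\phi'$ is even and decreases away from zero,
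$$\sigma(z,h)\le g(|h|)\le1,\qquad\text{and}\qquad\sigma(z,h)\le\phi'(z-|h|)\ \text{ if }|h|\le z.\tag{5}$$

**Lemma 9 (Dither).** Let $0<\delta<1$, let $z_0,\dots,z_P$ and $\beta_1,\dots,\beta_P$ be positive, and let $N$ be a positive integer. Suppose that
$$\sum_{i=1}^P2\beta_i^2\,\sigma(sz_i,\beta_it)<1\qquad\text{for all }s\ge1-\delta,\ t\in\mathbb R,\tag{6}$$
$$Nz_0^2\big[g((1-\delta)z_0)-g(z_0)\big]>2\sum_{i=1}^Pz_i\phi(z_i).\tag{7}$$
On $N+2P$ tensors of size one, define
$$v^*=(z_0,\dots,z_0;\,z_1,z_1;\,\dots;\,z_P,z_P),\qquad y=(0,\dots,0;\,\beta_1,-\beta_1;\,\dots;\,\beta_P,-\beta_P),$$
and $m=\langle v^*,\nabla K(v^*)\rangle$. Then $M=v^*v^{*\top}/m+yy^\top$ selects $\pm v^*$. Its nonzero eigenvalues are $\|v^*\|^2/m>1$ and $\|y\|^2$, with eigenvectors $v^*$ and $y$.

*Proof.* The last claim follows from $y\perp v^*$ and $g<1$. The solutions of (2) are the vectors $sv^*+ty$ with
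$$ms=Nz_0\phi(sz_0)+\sum_iz_i\big[\phi(sz_i+\beta_it)+\phi(sz_i-\beta_it)\big],$$
$$t=t\sum_i2\beta_i^2\sigma(sz_i,\beta_it).$$
By symmetry take $s\ge0$, so that the brackets are nonnegative. Condition (7) says that $m<Nz_0^2g((1-\delta)z_0)$. There are three cases.

- If $s=0$, then (3) gives $R_D\ge Nz_0^2/m>1$.
- If $0<s<1-\delta$, the first equation gives $m\ge Nz_0^2g(sz_0)>m$, which is impossible.
- If $s\ge1-\delta$, then $t=0$ by (6). Since $g$ is strictly decreasing, the first equation then holds only at $s=1$.

At $v^*$ we have $y^\top Dv^*=0$. The nonzero eigenvalues of $DM$ are therefore $v^{*\top}Dv^*/m$ and $y^\top Dy$. The first is below one because $\phi'<g$. The second is below one by (6) at $(s,t)=(1,0)$. ∎

**Theorem 2(i).** The function $\Psi$ is increasing and extends continuously with $\Psi(0)=0$. Take $y$ as in (4). Apply Jensen's inequality with weights $\|y_B\|^2/R$, placing any remaining weight at zero:
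$$R_G=\sum_B\|y_B\|^2\,\Psi(\phi'(z_B))\le R\,\Psi\Big(\frac1R\sum_B\phi'(z_B)\|y_B\|^2\Big).$$
The inner sum is at most $y^\top Dy\le1$. Hence $R_G\le R\Psi(1/R)=U(R)$. ∎

**Theorem 2(ii).** Choose $z>z_R$ with $Rg(z)=r$, and then $\delta>0$ with $(1-2\delta)z>z_R$. Put $\theta=R\phi'((1-2\delta)z)<1$ and $h_0=\delta z$. Choose $h_1>h_0$ with $Rg(h_1)\le\theta$. By (5), for $s\ge1-\delta$,
$$R\,\sigma(sz,h)\le\theta\qquad\text{unless }h_0<|h|<h_1.$$

Take integers $J>R/(1-\theta)$ and $Q>h_1/h_0$. In Lemma 9 use $J$ levels of pairs. Level $j$ has $Q^{2j}$ pairs, each with amplitude $z$ and coefficient $\beta=Q^{-j}\sqrt{R/(2J)}$. Each level contributes $R/J$ to $\|y\|^2$, so $\|y\|^2=R$. For any $t$, at most one level has $h_0<|\beta t|<h_1$. The sum in (6) is thus at most $\theta+R/J<1$.

Choose $z_0>0$ with $Rg(z_0)>1$. For large $N$, condition (7) holds. Also $\|v^*\|^2/m\to1/g(z_0)<R$ as $N\to\infty$. Then $R$ is the simple top eigenvalue, $u=y/\sqrt R$, and
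$$R_{\rm eff}=y^\top Gy=Rg(z)=r.$$
Lemma 8 supplies the positive definite example. ∎

**Corollary 3.** For a Legendre map, $g=1/(1+s^{n-1})$ and $\phi'=1/(1+ns^{n-1})$. For the relativistic map, $\phi'=g^3$. These give the listed functions $\Psi$, which are concave. Now apply Theorem 2. ∎

**Corollary 4.** Statement (a) gives $G\preceq\Theta D$ and hence (b). Statement (b) implies (c) by Proposition 1. By Theorem 2(ii), statement (c) gives $1/\varepsilon(z_R)\le\Theta$ for all $R>1$. This is (a), because $z_R$ takes every positive value.

Under (a), integrating $d\ln g/d\ln z=\varepsilon-1$ gives $g(z)\ge g(1)z^{1/\Theta-1}$ for $z\ge1$. If $Rg(1)\ge1$, the solution of $Rg(z^*)=1$ has $z^*\ge1$, and the amplitude bound follows. ∎

## B Proofs for Section 4

**Lemma 10 (A moment inequality).** Let $X$ take complex values $X_1,\dots,X_\ell$, not necessarily distinct, with positive probabilities $P_1,\dots,P_\ell$, where $\ell\ge2$. Suppose that $\mathbb E\operatorname{Re}X=0$ and
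$$\mathbb E|t-X|\le\sqrt{1+t^2}\qquad\text{for all real }t.\tag{8}$$
Then $\mathbb E|X|^2\le\ell-1$, and $P_j(\operatorname{Re}X_j)^2\le1$ for each $j$.

*Proof.* Write $\mathbb EX=i\omega$ and fix $j$. Let $Y$ equal $X_j$ on outcome $j$, and the conditional mean of $X$ over the other outcomes otherwise. Then $\mathbb EY=i\omega$, and $Y$ satisfies (8) by the triangle inequality.

We claim that $\mathbb E|Y|^2\le1$. If the two values of $Y$ have different real parts, some real $t$ is equidistant from them. For this $t$,
$$t^2+\mathbb E|Y|^2=\mathbb E|t-Y|^2=(\mathbb E|t-Y|)^2\le1+t^2.$$
Otherwise both real parts vanish, and (8) reads $\mathbb E\sqrt{t^2+|Y|^2}\le\sqrt{t^2+1}$. Expanding as $t\to\infty$ gives the claim.

Since $\mathbb E|Y|^2=\omega^2+\frac{P_j}{1-P_j}|X_j-i\omega|^2$, we obtain
$$P_j|X_j-i\omega|^2\le(1-P_j)(1-\omega^2).$$
This implies the second assertion. Summing over $j$ gives
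$$\mathbb E|X|^2\le\omega^2+(\ell-1)(1-\omega^2)\le\ell-1.\qquad∎$$

**Theorem 5(i).** Let $\zeta$ be a ground state and $v=M^{1/2}\zeta$. Put $m=\|\zeta\|^2=\sum_Bz_B\phi(z_B)$. Assume that $R_G>1$, and take $\chi$ and $y$ as in (4). The vector $\zeta$ is an eigenvector of $M^{1/2}GM^{1/2}$ with eigenvalue one. Therefore
$$\langle y,\nabla K(v)\rangle=\langle\chi,\zeta\rangle=0.$$

For real $t$, the vector $\tilde\zeta=(t\zeta-\sqrt m\,\chi)/\sqrt{1+t^2}$ has the same norm as $\zeta$. Put $\tilde v=M^{1/2}\tilde\zeta$. Minimality of $E$ and monotonicity of $\phi$ give
$$0\ge K(\tilde v)-K(v)\ge\sum_B\phi(z_B)\big(\|\tilde v_B\|-z_B\big).\tag{9}$$

Let $\ell$ be the number of tensors with $z_B>0$. In each of them, split $y_B$ into its scalar component $y_B^\parallel$ along $v_B$ and the orthogonal remainder $y_B^\perp$. Define
$$P_B=\frac{z_B\phi(z_B)}m,\qquad X_B=\frac{\sqrt m}{z_B}\big(y_B^\parallel+i\|y_B^\perp\|\big).\tag{10}$$
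Then $\mathbb E\operatorname{Re}X=0$ and $P_B|X_B|^2=g(z_B)\|y_B\|^2$. Since $\|\tilde v_B\|=z_B|t-X_B|/\sqrt{1+t^2}$, inequality (9) gives (8).

If $\ell=1$, the single component $y_B^\parallel$ vanishes. Then $R_G=y^\top Gy=y^\top Dy\le1$, contrary to our assumption. So $\ell\ge2$, and Lemma 10 gives
$$R_G=\mathbb E|X|^2+\sum_{z_B=0}\|y_B\|^2\le\ell-1+\sum_{z_B=0}\|y_B\|^2.$$
The last sum is empty if $\ell=k$, and is otherwise at most $y^\top Dy\le1$. In both cases $R_G\le k-1$. ∎

**Theorem 5(ii).** Choose $\theta\in(0,1)$ with $\theta\gamma_k(p)>\gamma$. For $1\le i\le k-1$ put $c_i=\theta(1-p)^{k-1-i}$. Then
$$c_i+p\sum_{j>i}c_j=\theta,\qquad\sum_ic_i=\theta\gamma_k(p).$$
Choose $\rho\in(0,1)$ with $\rho+(\theta+k\rho)/(1-\rho)<1$.

*Step 1: separated amplitudes.* For amplitudes $z_i$ chosen below, set
$$\beta_i=\sqrt{\frac{c_i}{g(z_i)}},\qquad\mu_i=\frac1{g((1-\rho)z_i)},\qquad t_i=\frac{z_i}{\beta_i}=\sqrt{\frac{z_i\phi(z_i)}{c_i}},$$
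$$\phi_i(\xi)=\xi\min\{g(|\xi|),1/\mu_i\},\qquad S_i(t)=\frac{\beta_i\,[\phi_i(z_i+\beta_it)-\phi(z_i)]}t,$$
with $S_i(0)=\beta_i^2\phi'(z_i)$. The function $\phi_i$ agrees with $\phi$ for $|\xi|\ge(1-\rho)z_i$ and has Lipschitz constant $1/\mu_i$. Since $\phi$ is increasing, $\beta_i^2/\mu_i\le c_i/(1-\rho)$.

Take each $z_i$ large enough that $\varepsilon((1-\rho)z_i)\le p+\rho$. Then
$$S_i(t)\le\frac{c_i}{1-\rho}\ \text{ for all }t,\qquad S_i(t)\le\frac{(p+\rho)c_i}{1-\rho}\ \text{ for }|t|\le\rho t_i.$$
Moreover, $S_i(t)\to0$ as $|t|\to\infty$, and $t_i\to\infty$ as $z_i\to\infty$. We can therefore choose $z_1,z_2,\dots$ successively so that
$$\sum_{j<i}S_j(t)\le\rho\qquad\text{whenever }|t|>\rho t_i.$$
Given $t$, let $i$ be the largest index with $|t|>\rho t_i$, or $i=1$ if there is none. The three bounds yield
$$\sum_jS_j(t)\le\rho+\frac{c_i+(p+\rho)\sum_{j>i}c_j}{1-\rho}<1.\tag{11}$$

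*Step 2: a forced problem.* Take $k-1$ tensors of size two, with orthonormal bases $e_i,f_i$. Define
$$y=\sum_i\beta_ie_i,\qquad M_0=yy^\top+\sum_i\mu_if_if_i^\top,\qquad w^*=\sum_iz_ie_i,$$
and $a=w^*-M_0\nabla K(w^*)$. We claim that $w^*$ is the only solution of
$$w=a+M_0\nabla K(w),\qquad\lambda_{\max}(D(w)M_0)\le1.\tag{12}$$

A solution has blocks $w_i=\xi_ie_i+\omega_if_i$. Writing $g_i=g(\|w_i\|)$, we have
$$\xi_i=z_i+\beta_it,\qquad t=\langle y,\nabla K(w)-\nabla K(w^*)\rangle,\qquad\omega_i=\mu_ig_i\omega_i.$$
If $\omega_i\ne0$, then $g_i=1/\mu_i<g(|\xi_i|)$. If $\omega_i=0$, then $f_i^\top Df_i=g_i=g(|\xi_i|)$, and (3) with (12) gives $\mu_ig_i\le1$. In both cases $g_i=\min\{g(|\xi_i|),1/\mu_i\}$, so $g_i\xi_i=\phi_i(\xi_i)$.

Hence $t=t\sum_iS_i(t)$, and (11) forces $t=0$. Then $g_i=g(z_i)<1/\mu_i$, so every $\omega_i$ vanishes and $w=w^*$.

At $w^*$, the nonzero eigenvalues of $DM_0$ are $\sum_iS_i(0)$ and the numbers $\mu_ig(z_i)$. All are below one. Thus $w^*$ satisfies (12), and $I-M_0D(w^*)$ is invertible.

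*Step 3: one more tensor supplies the forcing.* Add a tensor of size one, which can later be padded to size two. For large $Z$, put
$$M=(0\oplus M_0)+\frac{dd^\top}{Z\phi(Z)},\qquad d=(Z,a).$$
Its top eigenvalue is at least $1/g(Z)>1$. For $v=(sZ,w)$, equation (2) is linearly equivalent to
$$s=\frac{\phi(sZ)}{\phi(Z)}+\frac{\langle a,\nabla K(w)\rangle}{Z\phi(Z)},\qquad w=sa+M_0\nabla K(w).\tag{13}$$

Consider any stable orbits, with signs chosen so that $s\ge0$, along a sequence $Z\to\infty$. By (3), $\phi'(sZ)\le g(Z)\to0$, so $sZ\to\infty$. The second equation and sublinearity give $\|w\|\le C(1+s)$, with $C$ independent of $Z$. Dividing the first equation by $s$ gives
$$\left|\frac{g(sZ)}{g(Z)}-1\right|\le\frac{C\|a\|}{\phi(Z)}\left(\frac1{sZ}+\frac1Z\right)\to0.$$
For each fixed $s_0>0$, the assumption $\varepsilon\to p$ implies $g(s_0Z)/g(Z)\to s_0^{p-1}$. Since $p<1$ and $g$ is monotone, it follows that $s\to1$. Every limit point of $w$ satisfies (12), because $M\succeq0\oplus M_0$. Hence $w\to w^*$.

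Near $(1,w^*)$, system (13) converges in $C^1$ to the system $s=s^p$, $w=sa+M_0\nabla K(w)$. The Jacobian of this limit is block triangular, with invertible diagonal blocks $1-p$ and $I-M_0D(w^*)$. For large $Z$, system (13) therefore has at most one solution in a fixed small neighbourhood of $(1,w^*)$, and $I-MD$ is invertible there.

A stable orbit exists by Proposition 1(iii). For large $Z$ it is thus unique and strictly stable. Finally, by (3),
$$R_G\ge y^\top G(w)y\to\sum_ic_i>\gamma.$$
Lemma 8 completes the proof. ∎

**Proposition 6.** On an orbit, $\sum_iv_i=0$ and $\|v\|^2=R\sum_ig_iv_i^2$, where $g_i=g(|v_i|)$. Three nonzero real numbers of equal modulus cannot sum to zero, so the $v_i^2$ are not all equal. Since $g$ is strictly decreasing, Chebyshev's sum inequality is strict:
$$\frac13\sum_ig_i>\frac{\sum_ig_iv_i^2}{\|v\|^2}=\frac1R.$$
Thus $\operatorname{tr}(GM)=\frac{2R}3\sum_ig_i>2$. The matrix $GM$ has rank two, so $R_G>1$.

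Also $R_G=R>1$ at $v=0$. Solutions of (2) for matrices tending to $M$ are bounded and accumulate only at solutions for $M$. The strict inequality therefore persists. ∎

**Theorem 7, upper bound.** The first two terms follow from Theorem 5(i) and Corollary 3. For the third, take a ground state with $R_G>1$. Let $X$ be the variable (10), and put $\xi=\operatorname{Re}X$. From $\mathbb E\xi=0$ and (8) at $\pm t$, we get for $t>0$
$$\mathbb E(|\xi|-t)_+\le\sqrt{1+t^2}-t\le\min\{1,1/(2t)\}.$$
For $L\ge1/2$ it follows that
$$\mathbb E\big[\xi^2;\ |\xi|\le L\big]\le2\int_0^L\mathbb E(|\xi|-t)_+\,dt\le1+\ln(2L).$$

Since $|\phi|<1$, we have $m=\nabla K(v)^\top M\nabla K(v)\le kR$. A tensor with $z_B\ge1$ therefore has $P_B\ge1/(\sqrt2\,kR)$. By Lemma 10 it satisfies $|\xi_B|\le L:=(\sqrt2\,kR)^{1/2}$.

Tensors with $z_B<1$ have elasticity at least $1/2$, and $G$ agrees with $D$ on every $y_B^\perp$. Hence
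$$R_G\le2\,y^\top Dy+\sum_{z_B\ge1}P_B\xi_B^2\le3+\ln(2L)<\tfrac12\ln(kR)+4.\qquad∎$$

**Theorem 7, lower bounds.** Limits (a) and (b) follow from the upper bound together with Theorems 5(ii) and 2(ii), after padding with zero rows and columns.

For the remaining claims, fix $0<\delta\le1/4$ and put $c=(1-2\delta)^2(1-e^{-\delta})$. Let $J\ge1$ be an integer with
$$k\ge6J,\qquad R\ge4J^{3/2}/\delta^2,\qquad kR\ge32J^{5/2}e^{2\delta J}/\delta^3.\tag{14}$$
We show that
$$\Gamma_k(R)\ge c\,J\,\phi(\delta^{-2}).\tag{15}$$

Put $Z=\sqrt J/\delta^2$ and $W=R/(2J)\ge2Z$. In Lemma 9, let level $j\in\{1,\dots,J\}$ have $n_j$ pairs with amplitude $z_j$ and coefficient $\beta_j$, where
$$A_j=Ze^{2\delta j},\qquad n_j=\lceil A_j/W\rceil,\qquad z_j=A_j/n_j,\qquad\beta_j^2=\frac{cz_j}{2n_j}.$$
Then $Z\le z_j\le W$, because either $n_j=1$ or $z_j>W/2$. The numbers $t_j=z_j/\beta_j=\sqrt{2A_j/c}$ form a geometric sequence with ratio $e^\delta$.

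*Condition (6).* Level $j$ contributes $cz_j\sigma(sz_j,\beta_jt)$. We use (5), together with $\phi'(z)\le z^{-3}$ and $g(z)\le1/z$. If $|t|\le(1-2\delta)t_j$, the contribution is at most $c/(\delta^3z_j^2)\le\delta/J$. Otherwise it is at most $ct_j/|t|$. The contributions of the second kind sum to at most
$$\frac c{(1-2\delta)(1-e^{-\delta})}=1-2\delta.$$
The total is at most $1-\delta$.

*Condition (7).* Let $\Sigma=\sum_jA_j\le JZe^{2\delta J}$. Take $z_0=W$ and $N=\lceil6\Sigma/(\delta W)\rceil$. Since $-g'(z)\ge1/(3z^2)$ for $z\ge1$, the left side of (7) is at least $N\delta W/3\ge2\Sigma$. The right side is below $2\Sigma$.

*Size and sharpness.* By (14), the number of tensors is
$$N+2\sum_jn_j\le3J+\frac{8\Sigma}{\delta W}\le k.$$
The nonzero eigenvalues of $M$ satisfy $\|y\|^2\le JW\le R$ and $\|v^*\|^2/m\le1/g(W)\le2W\le R$. On the selected orbit,
$$R_G\ge y^\top Gy=c\sum_j\phi(z_j)\ge cJ\phi(\delta^{-2}).$$
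With Lemma 8, this proves (15).

For the uniform bound, take $\delta=1/4$ and $J=\lfloor\frac1{16}\min\{k,R^{2/3},\ln(kR)\}\rfloor$. If $J\ge1$, then (14) holds and (15) applies. If $J=0$, use $\Gamma_k(R)\ge1$. In both cases $\Gamma_k(R)\ge c_0\mathcal B(k,R)$ for an absolute constant $c_0>0$.

For (c), fix $\delta$ and take $J=\lfloor(1-\delta)\ln(kR)/(2\delta)\rfloor$. In the stated regime (14) eventually holds, so
$$\liminf\frac{\Gamma_k(R)}{\ln(kR)}\ge\frac{(1-\delta)(1-2\delta)^2(1-e^{-\delta})}{2\delta}\,\phi(\delta^{-2}).$$
The right side tends to $1/2$ as $\delta\to0$, which matches the upper bound. ∎
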